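\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vecm}{\operatorname{vec}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normf}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\sval}{\mathfrak{s}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\hn}{\hat{n}}
\newcommand{\A}{\mat{A}}
\newcommand{\hA}{\hat{\mat{A}}}
\newcommand{\azero}{\boldsymbol{\alpha}_0}
\newcommand{\ainf}{\boldsymbol{\alpha}_{\infty}}
\newcommand{\hazero}{\hat{\boldsymbol{\alpha}}_0}
\newcommand{\hainf}{\hat{\boldsymbol{\alpha}}_{\infty}}
\newcommand{\mD}{\mat{D}}
\newcommand{\mG}{\mat{G}}
\newcommand{\mH}{\mat{H}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mL}{\mat{L}}
\newcommand{\mM}{\mat{M}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mQ}{\mat{Q}}
\newcommand{\mS}{\mat{S}}
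\newcommand{\mU}{\mat{U}}
\newcommand{\mV}{\mat{V}}
\newcommand{\vu}{\mat{u}}
\newcommand{\vv}{\mat{v}}
\newcommand{\vd}{\mat{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Error Bound for\\ Truncated Singular Value Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the approximate minimization method of Balle, Panangaden and Precup,
which puts a real weighted automaton in a canonical form, the singular value
automaton, and then deletes states. We give a short and self-contained proof of
its error bound: for a square-summable rational function, the squared $\ell^2$
error is at most the sum of the squares of the discarded Hankel singular
values. This is the bound in the 2019 journal version of their work. It implies
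the main theorem of their 2015 paper with an explicit constant.

The proof adds up one scalar inequality over the tree of prefixes. It needs no
estimates of matrix norms and no prior information about the convergence of the
truncated automaton. We also give examples in which the bound is an equality.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the cost of deleting states from a weighted finite
automaton (WFA). Balle, Panangaden and Precup~\cite{BPP15} introduced a
canonical form, the \emph{singular value automaton} (SVA), whose states
correspond to the Hankel singular values $\sval_1 \geq \cdots \geq \sval_n$ of
the function $f$ being computed. Their main theorem \cite[Theorem~11]{BPP15}
concerns the function $\hat f$ obtained by keeping the first $\hn$ states. For
absolutely summable rational $f$, and under a spectral radius condition on the
input automaton, it states that
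\begin{equation}\label{eq:old}
\norm{f - \hat f}_2^2 \leq C_f \sqrt{\sval_{\hn+1} + \cdots + \sval_n}
\enspace,
\end{equation}
where $C_f$ depends only on $f$. We provide the following.
\begin{itemize}
\item A short proof that
$\norm{f - \hat f}_2^2 \leq \sval_{\hn+1}^2 + \cdots + \sval_n^2$ for every
square-summable rational $f$. This gives \eqref{eq:old} with
$C_f = (\sum_i \sval_i^3)^{1/2}$.
\item A direct verification that such functions have an SVA, so that no lemma
has to be imported from earlier work.
\item A family of automata for which the sum-of-squares bound is attained.
\end{itemize}

The proof of \eqref{eq:old} in \cite{BPP15} builds an automaton with $4n^2$
states for $(f - \hat f)^2$ and estimates powers of sums of Kronecker products.
It takes an appendix with four claims and four lemmas, and relies on an
additional norm assumption whose removal is only sketched. The sum-of-squares
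bound is due to the same authors \cite[Theorem~7.1]{BPP19}, and that paper is
the closest work to ours. There the SVA is reached through a spectral radius
lemma, the Jordan form associated with a minimal automaton for $f^2$, and the
singular value decomposition of bounded operators; its fixed-point equations
are then developed ahead of the error analysis. Kulesza, Jiang and
Singh~\cite{KJS15} had earlier bounded a weighted loss of low-rank spectral
learning in terms of the discarded singular values. A different problem,
optimal approximation in the spectral norm, is treated for one-letter alphabets
in~\cite{LBPR24}.

Our contribution is the proof and not the bound. The simplification comes from
the choice of the quantity to follow: the difference between the state vectors
of the two automata, measured \emph{on the kept states only}. On those states,
one step of the original automaton updates the difference correctly. On the
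deleted states the difference is just the state vector of the original
automaton, whose total size is known. These two facts give an inequality that
telescopes, with a remainder that can be dropped because of its sign. We never
expand $(f - \hat f)^2$, form a Gram matrix involving the truncated automaton,
or show that a remainder tends to zero. Square-summability of $\hat f$ is a
consequence of the argument rather than a prerequisite.

The ingredients are classical. The SVA is the analogue for automata of a
balanced realization~\cite{Moore81}, and the change of basis in
Section~\ref{sec:sva} is that of \cite{BPP15}, known in control theory as
square-root balancing~\cite{LHPW87}. Identity~\eqref{eq:energy} below is the
Lyapunov equation of a Gram matrix, read as a quadratic form. Its diagonal
appears in \cite[Lemma~12]{BPP15}, and the full equation is central
to~\cite{BPP19}. Telescoping such a form is the storage function method of
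Willems~\cite{Willems72}. Squared truncation errors add up in a similar way in
the analysis of tensor trains~\cite{Oseledets11}. We claim no priority over
\cite{BPP19,KJS15} for the use of telescoping in this problem, and we have not
compared our argument with their error analyses line by line.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:sva}
constructs the canonical form. A reader who knows the SVA can go directly to
Section~\ref{sec:approxmin}, which contains the theorem and its whole proof.
Section~\ref{sec:discuss} discusses tightness, assumptions and constants, and
Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Notation for Strings and Matrices}

Let $\Sigma$ be a finite alphabet, $\sstar$ the set of strings over it, and
$\lambda$ the empty string. The spaces of absolutely summable and
square-summable functions $\sstar \to \R$ are $\ell^1 \subseteq \ell^2$, and
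$\norm{f}_2^2 = \sum_x f(x)^2$. If the columns of
$\mM \in \R^{\sstar \times n}$ are in $\ell^2$, their inner products form the
$n \times n$ \emph{Gram matrix} $\mM^\top \mM$. We abbreviate
$(\mQ^{-1})^\top$ to $\mQ^{-\top}$.

\subsection{Weighted Automata and Hankel Matrices}

A WFA with $n$ states is a tuple
$A = \langle \azero, \ainf, \{\A_\sigma\}_{\sigma \in \Sigma} \rangle$ with
column vectors $\azero, \ainf \in \R^n$ and matrices
$\A_\sigma \in \R^{n \times n}$. It \emph{realizes} the function
$f(x) = \azero^\top \A_x \ainf$, where
$\A_{x_1 \cdots x_t} = \A_{x_1} \cdots \A_{x_t}$ and $\A_\lambda = \mI$. Such
functions are called \emph{rational}. The \emph{rank} of $f$ is the least
number of states needed to realize it, and a WFA for $f$ of that size is
\emph{minimal}.

The \emph{forward} and \emph{backward matrices}
$\mP, \mS \in \R^{\sstar \times n}$ of $A$ have rows
\begin{equation*}
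\mP(x,:) = \azero^\top \A_x \enspace, \qquad
\mS(y,:) = (\A_y \ainf)^\top \enspace.
\end{equation*}
They factor the \emph{Hankel matrix} $\mH_f(x,y) = f(xy)$ as
$\mH_f = \mP \mS^\top$. For invertible $\mQ$, the \emph{conjugate}
$\langle \mQ^\top \azero, \mQ^{-1} \ainf, \{\mQ^{-1} \A_\sigma \mQ\} \rangle$
realizes the same function, with forward matrix $\mP \mQ$ and backward matrix
$\mS \mQ^{-\top}$.

A \emph{singular value decomposition} (SVD) of $\mH_f$ is a factorization
$\mH_f = \mU \mD \mV^\top$ with $\mU^\top \mU = \mV^\top \mV = \mI$ and
$\mD = \diag(\sval_1, \ldots, \sval_n)$, where
$\sval_1 \geq \cdots \geq \sval_n > 0$. The \emph{Hankel singular values}
$\sval_i$ depend only on $f$, since their squares are the nonzero eigenvalues
of $\mH_f^\top \mH_f = \mV \mD^2 \mV^\top$.

\section{The Canonical Form}\label{sec:sva}

In this section we recall the canonical form and check that the procedure of
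\cite{BPP15} produces it.

\subsection{Definition and Existence}

\begin{definition}[\cite{BPP15}]
A minimal WFA for $f$ is an \emph{SVA} if $\mP = \mU \mD^{1/2}$ and
$\mS = \mV \mD^{1/2}$ for some SVD $\mH_f = \mU \mD \mV^\top$.
\end{definition}

Since $\mH_f = \mP \mS^\top$ always holds, the condition says exactly that
\begin{equation}\label{eq:sva}
\mP^\top \mP = \mS^\top \mS = \mD
\end{equation}
for a diagonal matrix $\mD$ with positive, non-increasing diagonal entries.

\begin{proposition}\label{prop:sva}
Every minimal WFA realizing a nonzero $f \in \ell^2$ has a conjugate that is an
SVA.
\end{proposition}

\begin{proof}
The span of the vectors $\A_y \ainf$ contains $\ainf$ and is invariant under
every $\A_\sigma$. Restricting the automaton to it gives a WFA for $f$, so by
minimality this span is $\R^n$. Thus $\mS$ has rank $n$, and the $i$th
coordinate vector is a finite combination $\sum_y c_y \A_y \ainf$. The $i$th
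column of $\mP$ is then $x \mapsto \sum_y c_y f(xy)$, which is in $\ell^2$.
Symmetrically, $\mP$ has rank $n$ and the columns of $\mS$ are in $\ell^2$.
Hence $\mG_p = \mP^\top \mP$ and $\mG_s = \mS^\top \mS$ exist and are positive
definite.

Write $\mG_p = \mL_p \mL_p^\top$ and $\mG_s = \mL_s \mL_s^\top$ with square
factors, and take an SVD
$\mL_p^\top \mL_s = \tilde{\mU} \mD \tilde{\mV}^\top$ of this invertible
$n \times n$ matrix. Put $\mQ = \mL_p^{-\top} \tilde{\mU} \mD^{1/2}$, so that
$\mQ^{-1} = \mD^{1/2} \tilde{\mV}^\top \mL_s^{-1}$. Then
$\mQ^\top \mG_p \mQ = \mD = \mQ^{-1} \mG_s \mQ^{-\top}$, which is
\eqref{eq:sva} for the conjugate by $\mQ$.
\end{proof}

\subsection{Computation}

The procedure \texttt{ComputeSVA} of \cite{BPP15} is the conjugation just
described, with $\mL_p$ and $\mL_s$ taken from spectral decompositions of
$\mG_p$ and $\mG_s$. It assumes that
$\A^\otimes = \sum_\sigma \A_\sigma \otimes \A_\sigma$ has spectral radius
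$\rho(\A^\otimes) < 1$. This serves only to evaluate the Gram matrices. Indeed,
$\sum_{|x| = t} \A_x \otimes \A_x = (\A^\otimes)^t$, so summing over $t$ gives
their entries as
\begin{equation}\label{eq:gram}
\vecm(\mG_p)^\top = (\azero \otimes \azero)^\top (\mI - \A^\otimes)^{-1}
\enspace, \qquad
\vecm(\mG_s) = (\mI - \A^\otimes)^{-1} (\ainf \otimes \ainf) \enspace.
\end{equation}
These are the formulas the procedure uses, so its output is an SVA.

\section{Approximate Minimization by Truncation}\label{sec:approxmin}

The \emph{truncation} of a WFA $A$ to $\hn$ states is
$\hat A = \langle \hazero, \hainf, \{\hA_\sigma\} \rangle$, where $\hazero$ and
$\hainf$ consist of the first $\hn$ entries of $\azero$ and $\ainf$, and
$\hA_\sigma$ is the upper left $\hn \times \hn$ block of $\A_\sigma$. The
algorithm \texttt{SVATruncation} of \cite{BPP15} calls \texttt{ComputeSVA} and
truncates the result.

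\begin{theorem}\label{thm:main}
Let $f \in \ell^2$ be rational of rank $n$, with Hankel singular values
$\sval_1 \geq \cdots \geq \sval_n$, and let $0 < \hn < n$. If $A$ is any SVA
for $f$, then the function $\hat f$ realized by its truncation to $\hn$ states
satisfies
\begin{equation}\label{eq:main}
\norm{f - \hat f}_2^2
\;\leq\; \sval_{\hn+1}^2 + \cdots + \sval_n^2
\;\leq\; C_f \sqrt{\sval_{\hn+1} + \cdots + \sval_n} \enspace,
\end{equation}
where $C_f = (\sval_1^3 + \cdots + \sval_n^3)^{1/2}$.
\end{theorem}

By Section~\ref{sec:sva} and the inclusion $\ell^1 \subseteq \ell^2$, the
theorem applies to the output of \texttt{SVATruncation} on any minimal WFA with
$\rho(\A^\otimes) < 1$ that realizes a function in $\ell^1$. It therefore
contains \cite[Theorem~11]{BPP15}. Repeated singular values are allowed, and
the bound holds however ties are broken.

\begin{proof}
For a row vector $\vu$ of length $n$, split $\vu \mD \vu^\top$ into the parts
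carried by the kept and the removed states:
\begin{equation*}
K(\vu) = \sum_{i \leq \hn} \sval_i \, \vu(i)^2 \enspace, \qquad
R(\vu) = \sum_{i > \hn} \sval_i \, \vu(i)^2 \enspace.
\end{equation*}
Since $\mS^\top \mS = \mD$, we have
$K(\vu) + R(\vu) = \sum_y (\vu \A_y \ainf)^2$. Separating $y = \lambda$ and
grouping the other strings by their first letter gives
\begin{equation}\label{eq:energy}
K(\vu) + R(\vu) = (\vu \ainf)^2 +
\sum_\sigma \bigl( K(\vu \A_\sigma) + R(\vu \A_\sigma) \bigr) \enspace.
\end{equation}

Let $\vd_x = \azero^\top \A_x - [\, \hazero^\top \hA_x \;\; \mat{0} \,]$ be the
difference between the states of the two automata after reading $x$, the second
padded with zeros. By definition,
\begin{equation*}
\vd_x \ainf = f(x) - \hat f(x) \enspace, \qquad
R(\vd_x) = R(\azero^\top \A_x) \enspace, \qquad
K(\vd_\lambda) = 0 \enspace.
\end{equation*}
Also $K(\vd_x \A_\sigma) = K(\vd_{x\sigma})$, because the first $\hn$ entries
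of $[\, \vv \;\; \mat{0} \,] \A_\sigma$ are $\vv \hA_\sigma$ for every $\vv$.
Putting $\vu = \vd_x$ in \eqref{eq:energy} and dropping the nonnegative terms
$R(\vd_x \A_\sigma)$, we get
\begin{equation}\label{eq:step}
\bigl( f(x) - \hat f(x) \bigr)^2 \leq
R(\azero^\top \A_x) + K(\vd_x) - \sum_\sigma K(\vd_{x\sigma}) \enspace.
\end{equation}

Sum \eqref{eq:step} over the finitely many strings with $|x| < t$. The terms in
$K$ telescope to $K(\vd_\lambda) - \sum_{|x| = t} K(\vd_x) \leq 0$. Since
$\mP^\top \mP = \mD$, this leaves
\begin{equation*}
\sum_{|x| < t} \bigl( f(x) - \hat f(x) \bigr)^2
\leq \sum_{x \in \sstar} R(\azero^\top \A_x)
= \sum_{i > \hn} \sval_i \sum_{x \in \sstar} \mP(x,i)^2
= \sum_{i > \hn} \sval_i^2 \enspace.
\end{equation*}
As $t$ is arbitrary, the first inequality in \eqref{eq:main} follows. The
second is the Cauchy--Schwarz inequality applied to
$\sum_{i > \hn} \sval_i^{3/2} \sval_i^{1/2}$.
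\end{proof}

One can read $K(\vd_x)$ as error that is stored in the kept states and has not
yet reached the output. Inequality~\eqref{eq:step} says that the error output
at $x$, together with the error passed to its successors, is at most the error
inherited by $x$ plus the weight that the original automaton puts on the
removed states.

\section{Technical Discussions}\label{sec:discuss}

Here we show that the bound is attained and compare its assumptions and
constant with those of \cite{BPP15}. Nothing in this section is needed for
Theorem~\ref{thm:main}.

\subsection{Tightness of the Bound}\label{sec:tight}

Let $\Sigma = \{a_1, \ldots, a_k\}$ and choose
$c_1 \geq \cdots \geq c_k > 0$ with $\sum_j c_j^2 = 1$. Consider the WFA with
the $n = k + 2$ states $q_{\mathrm{in}}, q_{\mathrm{out}}, q_1, \ldots, q_k$,
in this order. State $q_{\mathrm{in}}$ has initial weight $1$ and state
$q_{\mathrm{out}}$ has final weight $1$. The letter $a_j$ labels the
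transitions $q_{\mathrm{in}} \to q_j$ and $q_j \to q_{\mathrm{out}}$, each of
weight $\sqrt{c_j}$. All other weights are zero. Thus $f(a_j a_j) = c_j$, and
$f$ vanishes elsewhere.

Every row of $\mP$ and of $\mS$ has at most one nonzero entry, and summing
squares down the columns gives
$\mP^\top \mP = \mS^\top \mS = \diag(1, 1, c_1, \ldots, c_k)$. In particular
$\mH_f$ has rank $n$, so the automaton is minimal and is an SVA. Removing $q_j$
changes the value at $a_j a_j$ to zero and changes nothing else. Hence, for
every $2 \leq \hn < n$,
\begin{equation*}
\norm{f - \hat f}_2^2 = \sum_{j > \hn - 2} c_j^2 = \sum_{i > \hn} \sval_i^2
\enspace.
\end{equation*}

\subsection{Assumptions and Constants}

The proof of Theorem~\ref{thm:main} does not use minimality, the order of the
$\sval_i$, or the orthogonality of the columns of $\mP$. Suppose only that $A$
is a WFA whose backward matrix has pairwise orthogonal columns in $\ell^2$, and
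whose forward matrix has columns in $\ell^2$. With $\norm{\mS(:,i)}_2^2$ in
place of $\sval_i$ in $K$ and $R$, the same lines give
\begin{equation*}
\norm{f - \hat f}_2^2 \leq
\sum_{i > \hn} \norm{\mP(:,i)}_2^2 \, \norm{\mS(:,i)}_2^2 \enspace.
\end{equation*}

Now let $\norm{\cdot}$ denote the Euclidean norm and the operator norm it
induces. The appendix of \cite{BPP15} works under the extra assumption that the
SVA satisfies $\rho_f = \norm{\A^\otimes} < 1$. This is a real restriction. In
the example of Section~\ref{sec:tight} the matrix $\A^\otimes$ is nilpotent,
but its row indexed by $(q_{\mathrm{in}}, q_{\mathrm{in}})$ has nonzero entries
$c_1, \ldots, c_k$, so $\rho_f \geq 1$.

When $\rho_f < 1$ does hold, the constant obtained in that appendix is
\begin{equation*}
C = \frac{2 \norm{\azero}^2 \norm{\ainf}}{1 - \rho_f} +
\frac{2 \kappa \norm{\azero}^2 \norm{\ainf}^2}{(1 - \rho_f)^2 \sqrt{\sval_n}}
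\enspace, \qquad
\kappa = \Bigl( \sum_\sigma \norm{\A_\sigma}^2 \Bigr)^{1/2} \enspace.
\end{equation*}
Our constant is at most half of it. By \eqref{eq:gram}, the Frobenius norm
$\normf{\mD}$ is bounded by both $\norm{\azero}^2 / (1 - \rho_f)$ and
$\norm{\ainf}^2 / (1 - \rho_f)$. Identity~\eqref{eq:energy} at
$\vu = (1, 0, \ldots, 0)$ gives
$\sval_1 \leq \norm{\ainf}^2 + \kappa^2 \sval_1$. Since also
$\normf{\mD} / \sqrt{\sval_n} \geq \sqrt{\sval_1}$, we conclude that
\begin{equation*}
C \geq 2 \normf{\mD} \bigl( \norm{\ainf} + \kappa \sqrt{\sval_1} \bigr)
\geq 2 \normf{\mD} \sqrt{\sval_1} \geq 2 C_f \enspace.
\end{equation*}

\section{Conclusions and Future Work}\label{sec:conclusion}

For square-summable rational functions, the error bound for SVA truncation
follows from using each of the two equations in \eqref{eq:sva} once. The
backward equation gives the local inequality \eqref{eq:step}, and the forward
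equation evaluates its sum. It would be interesting to have an equally short
argument for weighted tree automata, where the analogous truncation is studied
in~\cite{RBC16}. The state of a tree depends multilinearly on the states of its
subtrees, so the proof above does not carry over as it stands.

\end{document}
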